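# Exact All-Pairs Shortest Paths in Õ(n/λ + √(n/γ)) Rounds in the Hybrid Network Model

Claude

*Autonomous unpublished manuscript*

## Abstract

In the $\mathsf{HYBRID}(\lambda,\gamma)$ model, each edge of a local communication graph carries $\lambda$ messages of $O(\log n)$ bits per round, and each node can exchange $\gamma$ further messages with arbitrary nodes. Kuhn and Schneider [PODC '20] solved the all-pairs shortest paths problem (APSP) exactly in $\tilde O(\sqrt n)$ rounds for $\lambda=\infty$ and $\gamma=\Theta(\log n)$. We strengthen their theorem in two ways. Like theirs, our algorithms are randomized and apply to connected undirected graphs with polynomially bounded positive integer weights.

First, we solve APSP exactly in $\tilde O\big(n/\lambda+\sqrt{n/\gamma}\big)$ rounds for all $\lambda\ge1$ and $\log n\le\gamma\le n$. A lower bound of $\Omega\big(n/(\lambda+\gamma)+\sqrt{n/\gamma}\big)$ shows that this is optimal up to polylogarithmic factors whenever $\lambda\ge\gamma$. In particular, for $\gamma=\Theta(\log n)$, a runtime of $\tilde O(\sqrt n)$ is possible with $\lambda=\lceil\sqrt n\rceil$ and requires $\lambda=\tilde\Omega(\sqrt n)$.

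Second, for $\lambda=\infty$ and $\log n\le\gamma\le n^{1/4}$, a different algorithm takes $O\big(\sqrt{n/\gamma}\big)$ rounds, with no logarithmic overhead. In the model of Kuhn and Schneider, the randomized complexity of exact weighted APSP is therefore $\Theta\big(\sqrt{n/\log n}\big)$.

## 1 Introduction

Many networks give their participants two ways to communicate. Links to nearby devices are fast but have short range, while a shared infrastructure reaches everyone at a low rate. Distances in the network of short-range links are the basis for routing, and they can be computed much faster with both modes than with either one alone. Most algorithms that achieve this treat the short-range links as having unlimited bandwidth. We ask how much of that bandwidth is needed.

**The Hybrid Network Model.** We use the model of Augustine et al. [AHK+20]. The nodes $V=[n]$ of a graph $G=(V,E)$ operate in synchronous rounds, and a *message* has $O(\log n)$ bits. In one round of $\mathsf{HYBRID}(\lambda,\gamma)$, a node may send $\lambda$ messages over each incident edge (the *local* network). It may also send $\gamma$ messages to, and receive $\gamma$ messages from, arbitrary nodes (the *global* network). Messages beyond these limits may be lost, and local computation is free. We call $\mathsf{HYBRID}(\infty,\Theta(\log n))$ the *standard model*.

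**Distance Computations in the HYBRID Model.** In the standard model, Augustine et al. solved APSP exactly in $\tilde O(n^{2/3})$ rounds and proved a lower bound of $\Omega(\sqrt n/\log n)$. Kuhn and Schneider [KS20, Theorem 1.1] reduced the upper bound to $\tilde O(\sqrt n)$. To our knowledge, this remains the best published bound for exact APSP on general graphs.

These algorithms use the local network heavily. All APSP algorithms of [AHK+20], including the approximate ones, are stated for local capacity $\Theta(n)$. In [KS20], each of $\tilde\Theta(\sqrt n)$ sampled nodes floods $n$ distance labels, so an edge may have to carry $\tilde\Theta(n)$ labels per round. Yet a node outputs only $n$ numbers, which amounts to about $\sqrt n$ per round.

### 1.1 Contributions

Our main result is that $\tilde O(n)$ messages per edge, over the whole execution, suffice.

**Theorem 1.1.** *Let $\lambda\ge1$ and $\log n\le\gamma\le n$. On connected undirected graphs with polynomially bounded positive integer weights, APSP can be solved exactly in $\mathsf{HYBRID}(\lambda,\gamma)$ in $\tilde O\big(n/\lambda+\sqrt{n/\gamma}\big)$ rounds w.h.p.*

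The proof rests on a structural observation (Section 4). If long shortest paths enter a node through many different edges, then many long disjoint paths end next to that node. A node that contributes much to the input can therefore also receive much data. In Section 2 we use network coding to let all such nodes receive at once without overloading an edge. In Section 3 we extend distances from a sampled set to the whole graph with $\tilde O(1)$ messages per edge and source.

For unlimited local capacity, the same observation lets us remove all logarithmic overhead (Section 5).

**Theorem 1.2.** *Let $\log n\le\gamma\le n^{1/4}$. On the graphs of Theorem 1.1, APSP can be solved exactly in $\mathsf{HYBRID}(\infty,\gamma)$ in $O\big(\sqrt{n/\gamma}\big)$ rounds w.h.p.*

In Section 6 we adapt the bottleneck argument of [AHK+20] to weighted paths and general capacities.

**Theorem 1.3.** *Let $\lambda,\gamma\ge1$. An algorithm for $\mathsf{HYBRID}(\lambda,\gamma)$ that solves APSP exactly with probability at least $1/2$ takes $\Omega\big(n/(\lambda+\gamma)+\sqrt{n/\gamma}\big)$ rounds, even on a path with weights in $[n]$.*

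Thus Theorem 1.1 is optimal up to polylogarithmic factors for $\lambda\ge\gamma$, the regime that motivates the model. Theorem 1.2 is optimal up to a constant factor, and it gives $\Theta\big(\sqrt{n/\log n}\big)$ in the standard model. A gap remains when $\lambda$ is much smaller than $\gamma$.

### 1.2 Related Work

**Hybrid Communication Networks.** Besides [KS20], the closest work is that of Censor-Hillel, Leitersdorf and Polosukhin [CLP21]. In their *tiered oracles*, each node of a sampled overlay learns the overlay edges of all nodes of similar or smaller degree. Distances are then computed from the highest tier downwards. We adopt this order of computation. Their simulation relies on $\lambda=\infty$, so we need a different notion of degree and a different way to deliver the edges.

Also for $\lambda=\infty$, Anagnostides and Gouleakis [AG21] give deterministic APSP approximations, and Chang et al. [CHLS24] give universally optimal algorithms for dissemination and approximate APSP. Feldmann et al. [FHS20] compute shortest paths with constant local capacity in sparse graphs.

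**Global Communication Networks.** By Lenzen's routing scheme [Len13], $\mathsf{HYBRID}(1,n)$ is equivalent to the congested clique, where exact APSP has an $\tilde O(n^{1/3})$-round algorithm [CKK+19]. Closing our gap for all $\lambda<\gamma$ would therefore settle APSP in that model.

**Local Communication Networks.** Bernstein and Nanongkai [BN19] solve exact APSP in $\tilde O(n)$ rounds of $\mathsf{CONGEST}$ using a sampling hierarchy and *random filtered broadcast*. We use both. Their broadcast assumes that every node knows its exact distance to every relay node. We develop a variant that needs only hop-limited distances, and combine it with per-edge penalties in the spirit of the weight rounding of [KS97]. Hitting long paths with a random sample goes back to [UY91].

**Network Coding.** Our code is a random linear network code [HMK+06] with delays, as in the algebraic framework of [KM03]. Haeupler and Karger [HK11] used network coding for token dissemination in dynamic networks, where the size of the coefficient headers is also an obstacle.

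### 1.3 Preliminaries

**General Definitions.** The graph $G$ is connected and undirected, with weights $w:E\to[W]$ and $W\le\operatorname{poly}(n)$. Nodes know $n,W,\lambda,\gamma$ and their incident weighted edges. We write $d(u,v)$ for the distance, and $d_t(u,v)$ for the least weight of a $u$-$v$-path with at most $t$ hops ($\infty$ if there is none). The set of nodes within $t$ hops of $v$ is $N_t(v)$. Running $t$ steps of Bellman–Ford from all nodes of a set $A$ takes $O(t+t|A|/\lambda)$ rounds.

We assume that $n$ is large, and $C$ denotes a sufficiently large constant. An event holds *w.h.p.* if its failure probability can be made smaller than any fixed inverse polynomial. We take union bounds over polynomially many such events without comment. Throughout,
$$h:=\big\lceil\sqrt{n/\gamma}\,\big\rceil,\qquad T:=h+n/\lambda .$$

By Lemma A.1 we may assume the following.

- **(W1)** For all $u,v,t$ with $d_t(u,v)<\infty$, the lightest $u$-$v$-path with at most $t$ hops is unique.
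- **(W2)** Every edge weight is congruent to $1$ modulo $h$.

Let $P(u,v)$ be the unique shortest $u$-$v$-path. A *skeleton* is a nonempty set $S\subseteq V$ that meets every shortest path with at least $h$ nodes. In Sections 2–4, each node joins $S$ independently with probability $\min(1,C\ln n/h)$. W.h.p. this is a skeleton of size $\tilde O(n/h)$ (Lemma A.2).

**Problem Definitions.** In *APSP*, every node $v$ must learn $d(u,v)$ for all $u\in V$. A *token* is an item of $O(\log n)$ bits. In a *global exchange of load $L$*, every node is the sender and the recipient of at most $L$ messages. Since $n/(h\gamma)\le h$, an exchange of load $O(n/h)$ takes $O(h)$ rounds (Lemma B.1).

## 2 Token Dissemination with Bounded Local Capacity

In $\tilde O(T)$ rounds, $h$ nodes can together receive $n$ tokens over the global network, and one local edge can carry $n$ tokens. So a node at which $c$ long disjoint paths end should be able to collect $cn$ tokens. The difficulty is that the paths of different nodes overlap.

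**Definition 2.1.** A node $v$ *has $c$ legs* if $G$ contains $c$ pairwise node-disjoint paths, each of which has $2h$ nodes and ends in a neighbor of $v$.

**Theorem 2.2.** *Let $1\le c\le n/(2h)$ be an integer known to all nodes, and let every node hold at most $2c$ tokens. In $\tilde O(T)$ rounds, w.h.p., every node that has $c$ legs learns all tokens. If $c=1$, then every node learns all tokens.*

### 2.1 Groups and Depots

We first partition the nodes into groups that pool their global capacity. These take the place of the helper sets of [KS20].

**Lemma 2.3.** *In $\tilde O(h)$ rounds, $V$ can be partitioned into groups of at least $h$ and fewer than $2h$ nodes, each with its members numbered from $0$. If the members of each group together hold $\tilde O(n)$ messages, then all members can learn them in $\tilde O(T)$ rounds w.h.p.*

*Proof.* Kutten and Peleg [KP98] compute, in $O(h\log^*n)$ rounds of $\mathsf{CONGEST}$, a rooted spanning forest whose trees have at least $h$ nodes and depth $O(h)$. We number each tree in preorder by aggregating subtree sizes. We then cut the order into intervals of $h$ nodes and add the remainder to the last interval. These intervals are the groups.

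The *walk* of a group is the part of the depth-first tour between the first visits to its first and last member. It has fewer than $2h$ downward steps, and hence $O(h)$ steps in total. Different walks are disjoint parts of the tours, so together they traverse each edge at most twice. We send every message in both directions along the walk of its group, treat each message as a separate protocol, and apply Lemma B.2. ∎

Groups are not globally known, so data reaches them through fixed addresses. Let $D:=\lfloor n/h\rfloor$, which bounds the number of groups. For $0\le r<D$ and $0\le t<h$, we call the node with ID $rh+t+1$ *node $t$ of depot $r$*.

**Lemma 2.4.** *Suppose that every node stores $\tilde O(n/h)$ messages, every group requests $\tilde O(1)$ depots, and every depot is requested by $\tilde O(1)$ groups. In $\tilde O(T)$ rounds, w.h.p., every node learns the contents of the depots that its group requested.*

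*Proof.* The requests are first shared within each group. For $t<h$, member $t$ sends its ID to node $t$ of each requested depot, which replies with everything it stores. These are global exchanges of load $\tilde O(n/h)$. Each group now holds $\tilde O(n)$ messages, and Lemma 2.3 applies. ∎

**Lemma 2.5.** *If every node has at most one message for each skeleton node, then all these messages can be delivered in $\tilde O(T)$ rounds w.h.p.*

*Proof.* Node $1$ collects the list $S=\{s_0,s_1,\dots\}$. Doubling the number of informed nodes $O(\log n)$ times makes the list known to everyone. Node $u$ then sends its message for $s_i$ to node $u\bmod h$ of depot $i\bmod D$. A node receives at most $\lceil|S|/D\rceil\lceil n/h\rceil$ of these messages, so all exchanges have load $\tilde O(n/h)$.

The group containing $s_i$ requests depot $i\bmod D$. W.h.p. each group contains $O(\log n)$ skeleton nodes, and each depot serves $\lceil|S|/D\rceil=O(\log n)$ of them. Lemma 2.4 completes the proof. ∎

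### 2.2 Coded Dissemination Protocol

We arrange the tokens into $k$ *streams* of $h$ packets each, and every group fetches one random stream. Nodes then repeatedly forward linear combinations of what they hear. Each node keeps the same coefficients in all steps. As a result, a header of $k$ field elements per step suffices, although there are $kh$ unknown packets.

Let $k:=\max\big(1,\lfloor c/(C\ln n)\rfloor\big)$. Then $k\le D$, and $D':=k\lfloor D/k\rfloor\ge D/2$. Let $\mathbb F$ be a prime field of polynomial size at least $n^C$, large enough to encode every token as a nonzero element. The unit vectors of $\mathbb F^k$ are $e_0,\dots,e_{k-1}$, and $[\cdot]$ denotes the indicator of a condition.

**Algorithm 1** `Coded-Dissemination`$(c)$

1. For $0\le i<k$ and $0\le t<h$, each node $u\equiv ih+t\pmod{kh}$ sends its tokens to node $t$ of depot $i$. Padded with zeros, they form the packet $X_i(t)\in\mathbb F^q$, where $q:=2c\lceil n/(kh)\rceil$. Put $X_i(t):=0$ for $t\ge h$.
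2. By repeated doubling, copy depot $i$ to all depots $r<D'$ with $r\equiv i\pmod k$.
3. Each group requests a uniformly random depot $r<D'$. Its members $x$ get the *color* $\chi(x):=r\bmod k$.
4. Each node $x$ draws independent uniform elements $\beta_x\in\mathbb F$ and $\alpha_{xy}\in\mathbb F$, one for each neighbor $y$.
5. For $t=0,\dots,3h-1$, each node $x$ sends to all neighbors
$$Y_x(t):=\beta_xX_{\chi(x)}(t)+\sum_y\alpha_{xy}Y_y(t-1),\qquad A_x(t):=[t=0]\,\beta_xe_{\chi(x)}+\sum_y\alpha_{xy}A_y(t-1).$$
The sums range over the neighbors of $x$, and all values at time $-1$ are zero.

**Lemma 2.6.** *Suppose there are node-disjoint paths $R_0,\dots,R_{k-1}$ with at most $2h$ nodes each, such that $R_i$ leads from a node of color $i$ to a neighbor of $v$. Then w.h.p. $v$ can compute all packets after Step 5.*

*Proof.* Put $A_y(t):=0$ for $t<0$. By induction on $t$,
$$Y_y(t)=\sum_{i=0}^{k-1}\sum_{\tau=0}^{h-1}A_y(t-\tau)_i\,X_i(\tau).\tag{1}$$
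Indeed, the terms with $\tau=t$ give $\beta_yX_{\chi(y)}(t)$, and those with $\tau<t$ give the sum over the neighbors of $y$.

Node $v$ knows equation (1) for each neighbor $y$ and each $t<3h$. The coefficient matrix $M$ has rows $(y,t)$ and columns $(i,\tau)$. Its entries are polynomials of degree at most $3h$ in the variables $\alpha,\beta$. It suffices to show that $M$ has rank $kh$.

Consider the following assignment. Set $\beta_x=1$ if $x$ is the first node of some $R_i$, set $\alpha_{xy}=1$ if $y$ immediately precedes $x$ on some $R_i$, and set all other variables to $0$. Let $R_i$ have $r_i<2h$ edges and end in $y_i$. As the paths are disjoint, $A_{y_i}(t)=[t=r_i]\,e_i$. The rows $(y_i,r_i+\tau)$ with $i<k$ and $\tau<h$ then form an identity matrix.

The determinant of these rows is therefore a nonzero polynomial of degree at most $3kh^2\le3n^2$. By the Schwartz–Zippel lemma, it vanishes at the values drawn in Step 4 with probability at most $3n^2/|\mathbb F|$. ∎

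*Proof of Theorem 2.2.* We have $2c\le n/h$. Since $c/k\le2C\ln n$ and $kh\le n$, we also have $q=\tilde O(n/h)$. So Steps 1 and 2 consist of $O(\log n)$ exchanges of load $\tilde O(n/h)$. In Step 3, a depot is requested at most twice in expectation and $O(\log n)$ times w.h.p., so Lemma 2.4 applies. Step 5 takes $O(h+h(q+k)/\lambda)=\tilde O(T)$ rounds.

If $k=1$, every node knows all tokens after Step 3. This covers the case $c=1$. Otherwise $c\ge kC\ln n$. Let $v$ have $c$ legs. Any $j$ of the legs contain $2hj$ nodes and thus meet at least $j$ groups. By Hall's theorem, we can assign to each leg a different group that meets it.

The colors of these $c$ groups are independent and uniform. A given color is missing among them with probability $(1-1/k)^c\le n^{-C}$. Hence w.h.p. suitable suffixes of $k$ legs satisfy the hypothesis of Lemma 2.6. ∎

## 3 Extending Distances from the Skeleton

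Define the distance from $u$ to $v$ *via the skeleton* as
$$f_u(v):=\min_{s\in S}\big(d(u,s)+d(s,v)\big).$$
Then $f_u(v)\ge d(u,v)$, with equality if $P(u,v)$ meets $S$. Flooding would compute $f_u$ with up to $|S|$ messages per edge. We show that $\tilde O(1)$ suffice, which allows all sources to be treated together.

**Theorem 3.1.** *Let $A\subseteq V$, and suppose that every $s\in S$ knows $d(u,s)$ for all $u\in A$. In $\tilde O(T)$ rounds, w.h.p., every node $v$ learns $f_u(v)$ for all $u\in A$.*

### 3.1 Filtering with Approximate Thresholds

In the filtered broadcast of [BN19], relay nodes announce offers in phases, using larger and larger random samples of the relays. A node forwards an offer only if it has seen no better one. Simply stopping offers after few hops would invalidate the congestion analysis, because a node might miss the distant offer that should have blocked many others.

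We instead cut off offers by their value. The nodes know the right threshold only up to an error $\Delta$, and we compensate by lowering the threshold by $\Delta$ in each phase.

Let $\rho$ be the distance function of some positive edge weights on $G$. Let $B\subseteq V$, and let each $b\in B$ know an $O(\log n)$-bit number $a(b)$. Let $\Phi:V\to\mathbb R$ be a function, which the nodes need not know. Put $J:=\lceil\log_2n\rceil$ and
$$F(v):=\min_{b\in B}\big(a(b)+\rho(b,v)\big),\qquad \operatorname{ex}(b,v):=a(b)+\rho(b,v)-\Phi(v).$$

**Lemma 3.2.** *Let $\Delta\ge0$ and $H\ge1$ be known to all nodes, and assume the following.*

1. *$|\Phi(x)-\Phi(y)|\le\rho(x,y)$ for all $x,y$, and each $v$ knows a number $U(v)\in[\Phi(v),\Phi(v)+\Delta]$.*
2. *Each $v$ knows a value $\delta(b,v)\ge\rho(b,v)$, possibly $\infty$, for each $b\in B$.*
3. *If $\operatorname{ex}(b,v)<(J+2)\Delta$, then $\delta(b,v)=\rho(b,v)$ and some $\rho$-shortest $b$-$v$-path has at most $H$ hops.*

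*Then Algorithm 2 gives each $v$ a value $\tilde F(v)\ge F(v)$, with equality if $F(v)<\Phi(v)+\Delta$. It takes $O(H\log n)$ steps and w.h.p. sends $O(\log^2n)$ messages over each edge.*

**Algorithm 2** `Filter`

1. Set $B_J:=B$. For $j=J,\dots,1$, each node of $B_j$ joins $B_{j-1}$ independently with probability $1/2$. Put $K_j:=J+1-j$.
2. Run phases $j=0,\dots,J$ of $H$ steps each. At the start of phase $j$, each $b\in B_j$ hands the offer $(b,a(b))$ to itself. The *key* of this offer at $v$ is the pair $(a(b)+\delta(b,v),\,b)$, and keys are compared lexicographically. Node $v$ *accepts* an offer it receives if
   - (a) $a(b)+\delta(b,v)<U(v)+K_j\Delta$, and
   - (b) $v$ accepted no offer with a smaller key in an earlier phase.

   When $v$ first accepts an offer in a phase, it forwards it to all neighbors in the next step of that phase.
3. Node $v$ outputs the least value $a(b)+\delta(b,v)$ of an accepted offer, or $\infty$ if there is none.

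*Proof.* Assumption 2 gives $\tilde F\ge F$. If $v$ accepts $b$ in phase $j$, then test (a) implies
$$\operatorname{ex}(b,v)<(K_j+1)\Delta\le(J+2)\Delta.\tag{2}$$
So $\delta(b,v)=\rho(b,v)$ for all accepted offers. Order $B$ *at $v$* by the pairs $(a(b)+\rho(b,v),b)$. If $B_j\ne\emptyset$, let $m_j(v)$ be its first element in this order.

*Claim: if $\operatorname{ex}(m_j(v),v)<K_j\Delta$, then $v$ accepts $m_j(v)$ in phase $j$.*

Let $b=m_j(v)$. By assumption 3 there is a $\rho$-shortest $b$-$v$-path with at most $H$ hops. Let $y$ be a node on it. For every $b'\in B$,
$$\big(a(b')+\rho(b',v)\big)-\big(a(b)+\rho(b,v)\big)\le\big(a(b')+\rho(b',y)\big)-\big(a(b)+\rho(b,y)\big).$$
So any $b'$ that precedes $b$ at $y$ also precedes it at $v$, and therefore $m_j(y)=b$. Assumption 1 gives $\operatorname{ex}(b,y)\le\operatorname{ex}(b,v)<K_j\Delta$. Hence $\delta(b,y)=\rho(b,y)$, and the offer passes test (a) at $y$. It also passes test (b), since all offers accepted earlier come from $B_j$ and have exact keys. The offer thus travels along the whole path, which proves the claim.

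For $j=J$, the claim gives the stated equality.

To count messages, let $v$ accept $b$ in a phase $j\ge1$. By (2), $\operatorname{ex}(b,v)<K_{j-1}\Delta$. If $m_{j-1}(v)$ strictly preceded $b$, then $\operatorname{ex}(m_{j-1}(v),v)<K_{j-1}\Delta$ as well. By the claim it would have been accepted in phase $j-1$, and $b$ would fail test (b).

Hence $v$ accepts more than $t$ offers in phase $j$ only if the first $t$ elements of $B_j$ all miss $B_{j-1}$. This has probability at most $2^{-t}$. For phase $0$, we have $\mathbb E|B_0|\le1$, so $|B_0|=O(\log n)$ w.h.p. Each node therefore forwards $O(\log n)$ offers per phase w.h.p. ∎

### 3.2 Proof of Theorem 3.1

We add a penalty $\varepsilon$ to every edge, which forces all nearly optimal paths to have few hops. The result for penalty $2\varepsilon$ then serves as the threshold for penalty $\varepsilon$.

*Proof of Theorem 3.1.* Let $\varepsilon$ run downwards through the powers of two, from the least one that is at least $2nW$ to the first one below $1/h$. There are $O(\log n)$ values. Let $\rho_\varepsilon$ be the distance function of the weights $w+\varepsilon$, and put $H:=2(J+2)h$.

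For each $\varepsilon$, we run $H$ steps of Bellman–Ford from $S$ with the weights $w+\varepsilon$, and call the results $\delta_\varepsilon(s,v)$. This takes $\tilde O(T)$ rounds and is shared by all sources.

Fix $u\in A$ and let $F_\varepsilon(v):=\min_{s\in S}\big(d(u,s)+\rho_\varepsilon(s,v)\big)$. Among the nodes $s$ that attain $f_u(v)$, take one for which $P(s,v)$ has the fewest hops. This path contains no other skeleton node, since such a node would attain $f_u(v)$ too. So it has at most $h$ hops, and
$$f_u(v)\le F_\varepsilon(v)\le f_u(v)+h\varepsilon.\tag{3}$$

We compute $F_\varepsilon$ by Lemma 3.2 with
$$B=S,\quad a(s)=d(u,s),\quad\rho=\rho_\varepsilon,\quad\delta=\delta_\varepsilon,\quad\Phi=f_u,\quad\Delta=2h\varepsilon.$$
For the first $\varepsilon$ we take $U\equiv2nW$, and afterwards $U=F_{2\varepsilon}$. Assumption 1 follows from $|f_u(x)-f_u(y)|\le d(x,y)$, from $0\le f_u\le2nW$, and from (3). Assumption 2 is clear.

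For assumption 3, let a $\rho_\varepsilon$-shortest $s$-$v$-path have $t$ hops. Then
$$\operatorname{ex}(s,v)\ge d(u,s)+d(s,v)+t\varepsilon-f_u(v)\ge t\varepsilon.$$
So $\operatorname{ex}(s,v)<(J+2)\Delta$ implies $t<H$, and then $\delta_\varepsilon(s,v)=\rho_\varepsilon(s,v)$.

By (3) we have $F_\varepsilon(v)<\Phi(v)+\Delta$, so every $v$ learns $F_\varepsilon(v)$. For the last $\varepsilon$, (3) gives $f_u(v)=\lfloor F_\varepsilon(v)\rfloor$.

The protocol for one source has $\tilde O(h)$ steps and w.h.p. sends $\tilde O(1)$ messages over each edge. Lemma B.2 executes all $|A|\le n$ protocols in $\tilde O(T)$ rounds. ∎

## 4 All Pairs Shortest Paths

We first identify the edges through which long shortest paths can enter a node, and sort the nodes into levels by the number of these edges. Each node downloads these edges for its own level and all lower ones. Distances via the skeleton are then computed from the highest level downwards. A final stage treats the paths that avoid the skeleton.

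### 4.1 Gates

**Definition 4.1.** Let $S$ be a skeleton. For $s\in S$ and $v\in N_{6h}(s)$, let $Q(s,v)$ be the lightest $s$-$v$-path with at most $6h$ hops. If $Q(s,v)$ has between $2h$ and $3h$ hops, its last edge is a *gate* of $v$. Let $c(v)$ be the number of gates of $v$. The *level* of $v$ is $\lfloor\log_2\max(1,c(v))\rfloor$.

**Lemma 4.2.** *For every skeleton and every node $v$, the following hold.*

1. *If $P(u,v)$ has at least $3h$ hops, then its last edge is a gate of $v$.*
2. *Node $v$ has $c(v)$ legs. In particular, $c(v)\le|N_{2h}(v)|/(2h)\le n/(2h)$.*

*Proof.* Some skeleton node $s$ lies on $P(u,v)$ between $2h$ and $3h$ hops before $v$. The suffix from $s$ is $P(s,v)=Q(s,v)$. This proves the first part.

For each gate of $v$, choose a path $Q(s,v)$ that makes it a gate. Suppose two chosen paths share a node $z\ne v$. Their suffixes from $z$ have at most $3h$ hops, and they differ in the last edge. By (W1), one of them can be replaced by a strictly lighter $z$-$v$-path with at most $3h$ hops. This yields a strictly lighter walk with at most $6h$ hops, contradicting the definition of $Q$.

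So the chosen paths meet only in $v$. On each of them, the $2h$ nodes before $v$ form a leg inside $N_{2h}(v)$. ∎

### 4.2 Paths that Meet the Skeleton

Let $E_\ell$ be the set of gates, with their weights, of all nodes of level at most $\ell$. All levels lie between $0$ and $L:=\lfloor\log_2(n/(2h))\rfloor$.

**Algorithm 3** `Distances-via-Skeleton`

1. Run $6h$ steps of Bellman–Ford from $S$, and determine the gates and levels.
2. For each $\ell\le L$, run `Coded-Dissemination`$(2^\ell)$ on the tokens $E_\ell$.
3. For $\ell=L,\dots,0$:
   - (a) Each node $u$ of level $\ell$ forms a weighted multigraph $G_u$ on $V$. It contains $E_\ell$, an edge $\{u,s\}$ of weight $d_{6h}(u,s)$ for each $s\in S$, and an edge $\{u,y\}$ of weight $f_y(u)$ for each $y$ of level above $\ell$.
   - (b) Using Lemma 2.5, each such $u$ sends $d_{G_u}(u,s)$ to each $s\in S$.
   - (c) Apply Theorem 3.1 to the set of nodes of level $\ell$.

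**Lemma 4.3.** *W.h.p., Algorithm 3 takes $\tilde O(T)$ rounds, and afterwards every node $v$ knows $f_u(v)$ for all $u\in V$.*

*Proof.* In Step 1, the number of hops of $Q(s,v)$ is the least $t$ with $d_t(s,v)=d_{6h}(s,v)$. Its last edge is the one over which this value arrived. So every node can determine its gates.

A node of level at most $\ell$ has fewer than $2^{\ell+1}$ gates, and a node of level $\ell\ge1$ has $2^\ell$ legs by Lemma 4.2. By Theorem 2.2, every node of level $\ell$ learns $E_\ell$ in Step 2.

For Step 3 we use downward induction on $\ell$. Assume that each node $v$ knows $f_y(v)$ for all $y$ of level above $\ell$. Then each $u$ of level $\ell$ can build $G_u$. It suffices to show that $d_{G_u}(u,s)=d(u,s)$ for all $s\in S$. No edge of $G_u$ is lighter than the distance of its endpoints in $G$, so $d_{G_u}(u,s)\ge d(u,s)$.

Let $P(u,s)=(x_0,\dots,x_r)$. If $r\le6h$, the edge $\{u,s\}$ has weight $d(u,s)$. Otherwise choose $i\in[3h,4h]$ with $x_i\in S$. Let $j$ be the largest index above $i$ for which $x_j$ has level above $\ell$, or let $j=i$ if there is none.

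The graph $G_u$ has an edge $\{u,x_j\}$ of weight $d(u,x_j)$. For $j=i$ this holds because $i\le6h$. For $j>i$ it holds because $P(x_j,u)$ contains the skeleton node $x_i$, so that $f_{x_j}(u)=d(u,x_j)$.

For every $m>j$, the edge $\{x_{m-1},x_m\}$ is the last edge of $P(u,x_m)$, and $m\ge3h$. By Lemma 4.2 it is a gate of $x_m$. Since $x_m$ has level at most $\ell$, the edge lies in $E_\ell$. Hence $d_{G_u}(u,s)\le d(u,s)$.

Step 1 takes $O(h+h|S|/\lambda)=\tilde O(T)$ rounds. The rest consists of $O(\log n)$ calls of $\tilde O(T)$ rounds each. ∎

### 4.3 Paths that Avoid the Skeleton

The remaining distances are found with the sampling hierarchy of [BN19]. The values $f_u(v)$ now serve as exact thresholds, and they stop every offer within $h$ hops.

*Proof of Theorem 1.1.* Run Algorithm 3. Let $I:=\lceil\log_2h\rceil$. For $0\le i\le I$, sample a set $S_i$ with probability $\min(1,C\ln n/2^i)$, and put $S_{I+1}:=\emptyset$. For $i=I,\dots,0$, we let every node learn its distances to $S_i$, given that it knows its distances to $S_{i+1}$. Since $S_0=V$, this solves APSP.

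Put $t:=2^{i+1}\le4h$ and run $t$ steps of Bellman–Ford from $S_i$. As $t|S_i|=\tilde O(n)$, this takes $\tilde O(T)$ rounds. For each $u\in S_i$, apply Lemma 3.2 with
$$B=S_{i+1}\cap N_t(u),\quad a(b)=d_t(u,b),\quad\rho=\delta=d,\quad\Phi=U=f_u,\quad\Delta=0,\quad H=h.$$
Only assumption 3 needs an argument. If $P(b,v)$ contains a skeleton node $s$, then
$$f_u(v)\le d(u,s)+d(s,v)\le a(b)+d(b,v).$$
So $\operatorname{ex}(b,v)<0$ implies that $P(b,v)$ avoids $S$, and then it has fewer than $h$ hops. By Lemma B.2, all these applications together take $\tilde O(T)$ rounds.

For the source $u$, node $v$ outputs $\min\{f_u(v),\,d_t(u,v),\,\tilde F(v)\}$. Each term is at least $d(u,v)$. Suppose the first two are both larger. Then $P(u,v)$ has more than $t$ hops and avoids $S$, so $t<h$ and $i+1\le I$. By Lemma A.2, one of its first $t$ nodes lies in $S_{i+1}$. Therefore $F(v)=d(u,v)<\Phi(v)$, and Lemma 3.2 gives $\tilde F(v)=d(u,v)$.

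There are $O(\log n)$ iterations, so the total runtime is $\tilde O(T)=\tilde O\big(n/\lambda+\sqrt{n/\gamma}\big)$. ∎

## 5 Removing the Logarithmic Factors

In this section $\lambda=\infty$ and $\gamma\le n^{1/4}$, so $h\ge n^{3/8}$. We aim for $O(h)$ rounds, which allows $O(n/h)$ global messages per node. A random skeleton is too large, by a logarithmic factor, for every node to write to all of it. We therefore let each source choose its own $O(n/h)$ recipients by a random shift, in the manner of [Bak94].

Here each node joins $S$ with probability $n^{-1/3}\ge C\ln n/h$. W.h.p., $S$ is a skeleton and meets every set $N_h(v)$. We define gates with respect to this skeleton, and every node finds its gates by learning its $6h$-hop neighborhood. We use two known results for such a set $S$ in the standard model. Both hold w.h.p.

- Every node can learn its exact distance to every node of $S$ in $\tilde O(n^{1/3})$ rounds [CLP21, Theorem 1.3 with $x=2/3$].
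- One round of the congested clique on $S$ can be simulated in $\tilde O(n^{1/3})$ rounds [KS20, Corollary 4.1 with $x=2/3$].

By Lemma B.1, a round of the standard model costs $O(1)$ of our rounds. Polylogarithmically many uses of these results thus take $o(h)$ rounds. Put $\mu(v):=|N_{4h}(v)|$.

**Lemma 5.1.** *In $O(h)$ rounds, w.h.p., we can compute a set $Z\subseteq S$ with two properties. The sets $N_{5h}(z)$ for $z\in Z$ are pairwise disjoint. Every node $v$ has some $z\in Z$ within $11h$ hops with $|N_{5h}(z)|\ge\mu(v)/2$.*

*Proof.* Every node learns its $10h$-hop neighborhood. Call two skeleton nodes *close* if they are within $10h$ hops, and let the *class* of $s$ be $\lfloor\log_2|N_{5h}(s)|\rfloor$.

We process the classes in decreasing order. Among the nodes of the current class that are close to no node of $Z$, we add a maximal set of pairwise non-close nodes to $Z$. With Luby's algorithm [Lub86], this takes $O(\log^2n)$ congested clique rounds in total.

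The sets $N_{5h}(z)$ are disjoint by construction. Given $v$, take $s\in S\cap N_h(v)$. Then $s$ equals or is close to some $z\in Z$ of at least the same class, so $|N_{5h}(z)|\ge|N_{5h}(s)|/2\ge\mu(v)/2$. ∎

**Lemma 5.2.** *In $O(h)$ rounds, w.h.p., every node $u$ learns the gates of all nodes $x$ with $c(x)\le\mu(u)/(2h)$.*

*Proof.* With one item per node, the global network can sort in $O(\log^2n)$ rounds by simulating a sorting network [Bat68]. It can compute prefix sums and prefix maxima in $O(\log n)$ rounds by doubling.

List all gates, ordered by the pair $(c(x),x)$ of the node $x$ they belong to. Sorting and prefix sums tell each node where its gates appear. Cut the list into at most $n$ packets of $\lceil n/h\rceil$ gates, the last one possibly shorter, and collect packet $i$ at node $i$. By Lemma 4.2, this exchange has load $O(n/h)$.

For each $z\in Z$, the node with the $i$-th smallest ID in $N_{5h}(z)$ requests packet $i$, which may be empty. Every node makes at most one request. After sorting the requests, those for one packet occupy consecutive positions, and a prefix maximum tells each position where its run starts. We arrange each run as a binary heap and tell each requester the IDs of its children. The root for packet $i$ registers with node $i$.

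Every node now has at most three outgoing connections and one incoming connection. Pipelining $\lfloor\gamma/3\rfloor$ gates per connection and round serves all requests in $O(n/(h\gamma)+\log n)=O(h)$ rounds. Finally, all packets are flooded for $16h$ rounds.

A node $u$ thereby learns the first $|N_{5h}(z)|\ge\mu(u)/2$ packets, where $z$ is given by Lemma 5.1. The gates it needs form a prefix of the list of length at most $n\mu(u)/(2h)$, so they lie in these packets. ∎

*Proof of Theorem 1.2.* Every node $u$ forms a graph from the gates it has learned and from edges $\{u,s\}$ of weight $d(u,s)$ for $s\in S$. Let $g_u(x)\ge d(u,x)$ be the distance from $u$ to $x$ in this graph.

*Claim: if $\mu(u)\ge\mu(v)$ and $P(u,v)$ has at least $5h$ hops, then $g_u(x)=d(u,x)$ for each of the last $h$ nodes $x$ of $P(u,v)$.*

Take a skeleton node $s$ on the path between $h$ and $2h$ hops before $v$, and let $x$ be any later node. Then $P(u,x)$ has at least $3h$ hops, so its last edge is a gate of $x$. Since $N_{2h}(x)\subseteq N_{4h}(v)$, Lemma 4.2 gives $c(x)\le\mu(v)/(2h)\le\mu(u)/(2h)$. Thus $u$ knows all edges of the path after $s$, and the claim follows.

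Node $u$ now partitions the nodes $x$ with $g_u(x)<\infty$ into $h$ classes according to $g_u(x)\bmod h$. At least half of the classes have at most $2n/h$ members. Node $u$ picks one of those uniformly at random and sends $g_u(x)$ to each member $x$.

A fixed node hears from $u$ with probability at most $2/h$, independently for different $u$. By a Chernoff bound, this exchange has load $O(n/h)$ w.h.p. All received values are then flooded for $h$ rounds. For each $u$, node $v$ outputs
$$\min\Big\{d_{5h}(u,v),\ \ g_v(u),\ \ \min_x\big(g_u(x)+d_h(x,v)\big)\Big\},$$
where $x$ ranges over the nodes of $N_h(v)$ that heard from $u$.

No term is smaller than $d(u,v)$. If $P(u,v)$ has at most $5h$ hops, the first term is exact. Otherwise, if $\mu(v)\ge\mu(u)$, the second term is exact by the claim with $u$ and $v$ exchanged.

In the remaining case the claim applies as stated. By (W2), the distances from $u$ to the last $h$ nodes of $P(u,v)$ cover all residues modulo $h$. So one of these nodes heard from $u$, and the third term is exact.

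The algorithm has a constant number of stages, and each takes $O(h)=O\big(\sqrt{n/\gamma}\big)$ rounds. ∎

## 6 Lower Bounds

An endpoint of a weighted path can recover every edge weight from its distances. This information has to pass two bottlenecks. One is the capacity of the endpoint itself. The other is the global capacity of the nodes near it, as in [AHK+20].

*Proof of Theorem 1.3.* Let $G$ be the path $v_1,\dots,v_n$. The $n^{n-1}$ weight assignments all require different outputs at $v_1$. Suppose an algorithm takes $R$ rounds. By averaging, we can fix its random bits so that it is correct on at least half of the assignments. Any data that determines the output of $v_1$ must then have $\Omega(n\log n)$ bits in the worst case. In particular, $R\ge1$.

The output of $v_1$ is determined by the weight of its edge and by the messages it receives in each round. These can be written with $O(R(\lambda+\gamma)\log n)$ bits. Hence $R=\Omega(n/(\lambda+\gamma))$.

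For the second bound we may assume $R<n$. By induction on $r$, the state of $v_i$ after round $r$ is determined by the inputs of $v_1,\dots,v_{i+r}$ and the global messages that these nodes receive up to round $r$. So the output of $v_1$ is determined by at most $R+1$ weights and $(R+1)R\gamma$ global messages. These can be written with $O(R^2\gamma\log n)$ bits. Hence $R=\Omega\big(\sqrt{n/\gamma}\big)$. ∎

## Appendix A: Unique Shortest Paths and Skeletons

**Lemma A.1.** *In $O(1)$ rounds, the weights can be replaced by polynomially bounded positive integer weights that satisfy (W2) and w.h.p. (W1). Each original distance can be read off from the corresponding new one.*

*Proof.* Let $M:=n^C$. The endpoint of $e$ with the smaller ID draws a uniform $r(e)\in[M]$ and sends it to the other endpoint. Put
$$w'(e):=n^2hM\,w(e)+nh\,r(e)+1.$$
Then (W2) holds. The weights $w'$ order simple paths lexicographically by $w$-weight, $r$-weight and number of hops. So the new distances $d'$ satisfy $d=\lfloor d'/(n^2hM)\rfloor$.

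The isolation lemma [MVV87] states that a nonempty family of subsets of $E$ has a unique member of least $r$-weight with probability at least $1-|E|/M$. We apply it, for each triple $u,v,t$ with $t<n$, to the $w$-lightest $u$-$v$-paths with at most $t$ hops. ∎

**Lemma A.2** (cf. [UY91]). *Assume (W1), let $1\le x\le n$, and sample each node independently with probability $p\ge\min(1,C\ln n/x)$. W.h.p., the sample is nonempty, has $O(pn)$ nodes, and meets every shortest path with at least $x$ nodes.*

*Proof.* There are at most $n^2$ such paths, and each is missed with probability at most $(1-p)^x\le n^{-C}$. The other two claims follow from Chernoff bounds, since $pn\ge C\ln n$. ∎

## Appendix B: Routing and Scheduling

**Lemma B.1.** *Let $\gamma\ge\log n$, and let $L\le\operatorname{poly}(n)$ be known to all nodes. A global exchange of load $L$ can be carried out in $O(1+L/\gamma)$ rounds w.h.p.*

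*Proof.* Send each message in a round chosen independently and uniformly from $R:=\lceil CL/\gamma\rceil$ rounds. The probability that a given node receives more than $\gamma$ messages in a given round is at most $\binom L\gamma R^{-\gamma}\le(e/C)^\gamma$. The same bound holds for sending. ∎

The last lemma is the random delay technique [LMR94, Gha15], stated for local capacity $\lambda$.

**Lemma B.2.** *Consider polynomially many synchronous protocols on the local network, with distinct $O(\log n)$-bit names. Suppose each has $\tilde O(h)$ steps and sends $\tilde O(1)$ messages per edge and step, and that together they send $\tilde O(n)$ messages over each edge. If these bounds are known to the nodes, then all protocols can be executed in $\tilde O(T)$ rounds w.h.p.*

*Proof.* We may assume $\lambda<\infty$. By subdividing steps, we may also assume that each protocol sends at most one message per edge, direction and step. Let $K=\tilde O(n)$ bound the total number of messages on an edge, and let $R\ge1$ be the least power of two with $R\ge K/\lambda$.

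Put $k:=\lceil C\log n\rceil$. Node $1$ draws a $k$-wise independent hash function from names to $\{0,\dots,R-1\}$. Its seed has $O(\log^2n)$ bits [Vad12] and reaches all nodes in $\tilde O(1)$ rounds along a binary tree in the global network. Each protocol is delayed by its hash value and then performs one step per time slot. Its messages carry its name.

Fix an edge, a direction and a slot, and let $X$ be the number of protocols that send there. Then $X$ is a sum of $k$-wise independent indicators with mean at most $K/R\le\lambda$. Hence
$$\Pr[X\ge2\lambda+k]\le\frac{\mathbb E\binom Xk}{\binom{2\lambda+k}k}\le\frac{\lambda^k/k!}{(2\lambda)^k/k!}=2^{-k}.$$
So w.h.p. every slot can be carried out in $O(\log n)$ rounds. There are $R+\tilde O(h)=\tilde O(T)$ slots. ∎
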